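# No compact convex hulls for quadratic functions with unit coefficients: pseudorandom graphs and random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(f)$ be the convex hull of the graph of $f(x)=\sum_{ij\in E}x_ix_j$ over $[0,1]^n$, where $E$ is the edge set of a graph $G$. We prove that every linear or semidefinite extended formulation of $X(f)$ has size $2^{\Omega(n)}$ if the discrepancy of $G$ has the smallest possible order and both $G$ and its complement have large average degree. This covers Paley graphs, non-bipartite Ramanujan graphs of large fixed degree, and almost all graphs. The bound is optimal up to the constant in the exponent, and it persists for approximations up to the optimal order of error. For the random graph $G(n,p)$, the size jumps from polynomial to $2^{\Theta(n)}$ at $p=1/n$, and back at $p=1-1/n$. The main step is a universality theorem for quadratic optimization over random principal submatrices of a deterministic matrix.

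## 1. Introduction

Global optimization solvers treat a nonconvex function by relaxing its graph to a convex set, and the best such set is the convex hull. For a graph $G=(V,E)$ with $V=[n]$, let
$$f(x)=\sum_{ij\in E}x_ix_j,\qquad X(f)=\operatorname{conv}\{(x,f(x)):x\in[0,1]^n\}.$$
The points with $x\in\{0,1\}^n$ already span $X(f)$ [21], and the lower boundary of $X(f)$ is the graph of the convex envelope $\operatorname{vex}f$. We use the same notation when the products $x_ix_j$ have real coefficients, and we write $|x|=\sum_ix_i$.

The polytope $X(f)$ is a projection of the Boolean quadric polytope [18], which has no small extended formulation [5]. A projection can be much simpler, and Gupte et al. [10] proposed to tailor the formulation to the given function. The McCormick inequalities suffice for bipartite graphs [16], and complete graphs with at most one edge removed are treated in [10]. Harris and Kalinowski [11] added even wheels and complete split graphs. The hope behind this work is that one function needs far fewer inequalities than all quadratic functions together. We show that for almost every graph, and for every sufficiently pseudorandom one, at most a constant factor in the exponent can be saved.

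**Definition 1.** A *formulation of size $r$* of a convex set $K$ represents $K$ as an affine image of a set defined by linear equations and one linear matrix inequality of order $r$. The smallest size is denoted by $\operatorname{sxc}(K)$. A *$\Delta$-relaxation* of $X(f)$ is a convex set $K$ with
$$X(f)\subseteq K\subseteq\{(x,z)\in[0,1]^n\times\mathbb R: z\ge\operatorname{vex}f(x)-\Delta\}.$$

A linear formulation with $r$ inequalities is a formulation of size $r$, so $\operatorname{sxc}(X(f))\le2^n$. Affine images and sections by affine subspaces do not increase $\operatorname{sxc}$.

Earlier lower bounds for $X(f)$ follow from its face $z=0$, which is the stable set polytope of $G$. For specially constructed graphs of bounded degree, Göös, Jain and Watson [8] proved the bound $2^{\Omega(n/\log n)}$ for linear formulations. Pelleriti and Pokutta [19] recently obtained $2^{\Omega(n)}$, also for semidefinite formulations. For $G(n,p)$, Braun, Fiorini and Pokutta [2] proved superpolynomial bounds for linear formulations when $(\log n)^{6+\varepsilon}/n\le p=o(1/\log n)$.

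This approach cannot give an exponential bound for a typical graph, which has only $n^{O(\log n)}$ stable sets. To our knowledge, no superpolynomial bound for $X(f)$ was known for $G(n,1/2)$ or for Paley graphs. Our main result is a deterministic criterion.

**Theorem 1.** *For every $C\ge1$ there are $c>0$ and $d_0$ with the following property. Let $0<p<1$ and $d=np(1-p)\ge d_0$, and suppose that*
$$\Big|f(x)-p\binom{|x|}2\Big|\le Cn\sqrt d\qquad\text{for all }x\in\{0,1\}^n.\tag{1}$$
*Then every $cn\sqrt d$-relaxation $K$ of $X(f)$ has $\operatorname{sxc}(K)\ge2^{cn}$. In particular, $\operatorname{sxc}(X(f))\ge2^{cn}$.*

Condition (1) says that the discrepancy of $G$ has the smallest order possible at its density [4]. The error term in Theorem 1 has the optimal order too. The clique inequalities describe the convex envelope for the complete graph [10]. Hence, under (1), the $3n$ inequalities
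$$0\le x_i\le1,\qquad z\ge p\Big(\alpha|x|-\binom{\alpha+1}2\Big)-Cn\sqrt d\quad(\alpha=0,\dots,n-1)$$
define a $2Cn\sqrt d$-relaxation. So a constant factor in accuracy separates linear size from exponential size.

**Example 1.** Let $G$ be $D$-regular, with all other eigenvalues at most $\lambda$ in absolute value. For $p=D/(n-1)$, the left-hand side of (1) is at most $n(\lambda+1)/2$. Theorem 1 therefore applies to Paley graphs, and to non-bipartite Ramanujan graphs of sufficiently large degree $D\le n/2$.

Our second result locates the thresholds for random graphs. We write *whp* for "with probability $1-o(1)$".

**Theorem 2.** *Fix $\varepsilon>0$ and let $G=G(n,p)$, where $p=p(n)$.*

1. *If $n\min\{p,1-p\}\le1-\varepsilon$, then whp $X(f)$ has a linear formulation of size $n^{O(1)}$.*
2. *If $n\min\{p,1-p\}\ge1+\varepsilon$, then whp $\operatorname{sxc}(X(f))=2^{\Theta(n)}$.*

The method is not limited to unit coefficients.

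**Theorem 3.** *Let $f(x)=\sum_{i<j}a_{ij}x_ix_j$, where the $a_{ij}$ are independent samples from a fixed sub-Gaussian distribution of positive variance. Then whp $\operatorname{sxc}(X(f))=2^{\Theta(n)}$.*

To prove Theorem 1, we restrict $f$ to a small random fraction of the variables. We show that the resulting optimization problems behave as if the coefficients were independent Gaussians, although $G$ is deterministic. The Gaussian problem has exponentially many nearly disjoint, nearly optimal solutions, and this rules out small formulations. This last step adapts the smoothing method of Kothari and Lin [12] and Pelleriti and Pokutta [19], which builds on [15].

Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4. Section 5 lists open problems.

## 2. Pseudorandom graphs: Proof of Theorem 1

For a symmetric matrix $A$ with zero diagonal, put $H_A(x)=\sum_{i<j}A_{ij}x_ix_j$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. We prove a weighted version of the theorem.

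**Proposition 1.** *For every $C\ge1$ there are $\beta,c>0$ with the following property. Let $f(x)=\sum_{i<j}(\mu-A_{ij})x_ix_j$, where*

- (a) $|H_A(x)|\le Cn^{3/2}$ *for all* $x\in\{0,1\}^n$,
- (b) $|A_{uv}|\le\beta\sqrt n$ *for all* $u,v$,
- (c) $\big|\sum_{u,v}(A_{uv}^2-1)s_ut_v\big|\le\beta n^2$ *for all* $s,t\in[-1,1]^n$,
- (d) $\mu\ge1/(\beta\sqrt n)$.

*Then every $cn^{3/2}$-relaxation $K$ of $X(f)$ has $\operatorname{sxc}(K)\ge2^{cn}$.*

By multilinearity, (a) extends to $[0,1]^n$. Use $x^TAy=4H_A(\frac{x+y}2)-H_A(x)-H_A(y)$ and split vectors into positive and negative parts. This shows that (a) implies
$$|s^TAt|\le24Cn^{3/2}\qquad(s,t\in[-1,1]^n).\tag{2}$$

*Proof of Theorem 1.* Let $(a_{uv})$ be the adjacency matrix and $\sigma_p=\sqrt{p(1-p)}$. Apply Proposition 1 to $f/\sigma_p$, with $\mu=p/\sigma_p$ and $A_{uv}=(p-a_{uv})/\sigma_p$ for $u\ne v$. Condition (a) is (1). We have $|A_{uv}|\le\sqrt{n/d}$ and $\mu\ge\sqrt{d/n}$. Finally, $A_{uv}^2-1=(2p-1)A_{uv}/\sigma_p$ for $u\neq v$, so by (2) the sum in (c) is at most $24Cn^2/\sqrt d+n$ in absolute value. Thus (b)–(d) hold if $d_0$ is large. ∎

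The lower bound comes from the following lemma, which is proved in Appendix A.

**Lemma 1.** *There are absolute constants $q\in(0,1/10]$, $c_0>0$ and $S_0$ with the following property. Let $S\ge S_0$, let $K\subseteq\mathbb R^N\times\mathbb R$ be convex, and let $\mathcal P\subseteq K$ be a finite nonempty set of points $(x,z)$ with $\|x\|=1$ and $z\ge0$. Suppose that*

1. *at most a fraction $e^{-S}$ of the ordered pairs from $\mathcal P$ have $|\langle x,x'\rangle|>q$, and*
2. *a standard Gaussian vector $g$ satisfies $\sup_{(x,z)\in K}(z+\langle g,x\rangle)\le26\sqrt S$ with probability at least $1-e^{-S}$.*

*Then $\operatorname{sxc}(K)\ge e^{c_0S}$.*

In Lemmas 2–5, we fix $C\ge1$ and assume that $A$ satisfies (b), (c) and
$$\|A\|_{\rm op}\le C\sqrt n.\tag{3}$$
Put $N=\lceil\beta n\rceil$. Let $v_1,\dots,v_N$ be a uniformly random sequence of distinct elements of $[n]$, and let $M=(A_{v_iv_j})$. Let $W$ be an independent symmetric $N\times N$ matrix with zero diagonal and independent standard Gaussian entries above the diagonal.

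In these four lemmas, limits are taken as $\beta\to0$, uniformly in $n$ and $A$. Conditions (b) and (c) give $\beta^2n\ge1-\beta$, so $N\to\infty$ and $N/n\to0$.

We start with a symmetrization bound of the kind used by Rudelson and Vershynin [22].

**Lemma 2.** *Let $J\subseteq[N]$, and let $\mathcal W\subseteq\mathbb R^n$ be a set of vectors of norm at most $R$, which may depend on the $v_i$ with $i\notin J$. For independent random signs $\epsilon_j$,*
$$\mathbb E\sup_{w\in\mathcal W}\sum_{j\in J}|(Aw)_{v_j}|\le2C|J|R+2\,\mathbb E\sup_{w\in\mathcal W}\sum_{j\in J}\epsilon_j(Aw)_{v_j}.$$

*Proof.* Extend the sample by further distinct random elements $v_j'$, $j\in J$. Given $v_1,\dots,v_N$, the mean of $|(Aw)_{v'_j}|$ is at most $2\|Aw\|/\sqrt n\le2CR$. So the left-hand side is at most
$$2C|J|R+\mathbb E\sup_w\sum_{j\in J}\big(|(Aw)_{v_j}|-|(Aw)_{v'_j}|\big).$$
Exchanging $v_j$ and $v_j'$ preserves the joint law, so we may multiply the $j$th summand by $\epsilon_j$. The expectation is then at most $2\,\mathbb E\sup_w\sum_j\epsilon_j|(Aw)_{v_j}|$. The contraction principle [14, Section 4.2] removes the absolute values. ∎

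For $a\in\mathbb R^N$ and $u\in[n]$, put $Y_a(u)=N^{-1/2}\sum_ja_jA_{uv_j}$. Write $\mathbb E_u$ for the average over $u\in[n]$. By (3),
$$\mathbb E_uY_a^2\le C^2\|a\|^2/N.\tag{4}$$
The next lemma is a central limit theorem in which $a$ may be chosen after the sample is known.

**Lemma 3.** *For every fixed $R$,*
$$\sup_{a\in[-R,R]^N}\big|\mathbb E_ue^{\mathrm iY_a}-e^{-\|a\|^2/(2N)}\big|\to0\quad\text{in probability.}$$

*Proof.* Implied constants may depend on $C$ and $R$. By (4), both terms are $O(1)$-Lipschitz in $a$ for the maximum norm. So we may assume that the coordinates of $a$ lie in a fixed finite set.

We need one observation. Let $I\subseteq[N]$, and let $h\in\mathbb C^n$ satisfy $\|h\|^2=O(N)$ and depend only on the $v_j$ with $j\notin I$. Then, for every fixed $\varepsilon>0$,
$$\sum_{j\in I}|h_{v_j}|=O(\varepsilon N)\quad\text{except with probability }e^{-\omega(N)}.\tag{5}$$
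Indeed, only $O(N/\varepsilon^2)$ coordinates of $h$ exceed $\varepsilon$ in modulus. The probability that at least $\varepsilon^2N$ of the $v_j$, $j\in I$, fall among them is at most $2^N\big(O(N/(\varepsilon^2n))\big)^{\varepsilon^2N}$. If fewer do, the Cauchy–Schwarz inequality gives the bound on the sum.

Fix a large integer $\ell$, and split $[N]$ into blocks $J_1,\dots,J_\ell$ of size at most $2N/\ell$. Let $Y^b$ be the part of $Y_a$ that comes from $J_b$, and put
$$\sigma_b^2=\frac1N\sum_{j\in J_b}a_j^2,\qquad w_b=e^{\mathrm i(Y^1+\dots+Y^{b-1})}.$$
Both $\sigma_b^2$ and $\mathbb E_u(Y^b)^2$ are $O(1/\ell)$. By Taylor's formula, $|\mathbb E_uw_{b+1}-(1-\sigma_b^2/2)\mathbb E_uw_b|$ is at most
$$|\mathbb E_uw_bY^b|+\big|\mathbb E_uw_b\big((Y^b)^2-\sigma_b^2\big)\big|+\mathbb E_u(Y^b)^2\min\{1,|Y^b|\}.\tag{6}$$

*First term.* We have $\mathbb E_uw_bY^b=N^{-1}\sum_{j\in J_b}a_jh_{v_j}$ with $h=\sqrt N\,Aw_b/n$. Here $\|h\|^2\le C^2N$, so (5) applies.

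*Second term.* The matrix $Q=A\operatorname{diag}(w_b)A/n$ has operator norm at most $C^2$, and
$$\mathbb E_uw_b(Y^b)^2=\frac1N\sum_{j,j'\in J_b}a_ja_{j'}Q_{v_jv_{j'}}.$$
The part with $j\ne j'$ is four times the average, over $I\subseteq J_b$, of $N^{-1}\sum_{j\in I}a_jh^I_{v_j}$, where $h^I_v=\sum_{j'\in J_b\setminus I}Q_{vv_{j'}}a_{j'}$. Since $\|h^I\|^2=O(N)$, (5) applies to each $I$.

For the part with $j=j'$, put $h_v=Q_{vv}-\mathbb E_uw_b=\mathbb E_uw_b(u)(A_{uv}^2-1)$. Then $|h_v|\le C^2+1$, and $\sum_v|h_v|\le2\beta n$ by (c). So $\|h\|^2=O(N)$ here too.

A union bound over the exponentially many choices of $a$ and $I$ shows that the first two terms of (6) tend to zero in probability, uniformly in $a$.

*Third term.* The points $u$ with $|Y^b(u)|\le\ell^{-1/4}$ contribute $O(\ell^{-1/4})$ in total over all $b$. For each $b$ there are at most $\delta n$ other points, where $\delta=O(\ell^{-1/2})$. Let $\mathcal W$ consist of the vectors of norm at most $\sqrt n$ with at most $\delta n$ nonzero coordinates. For all $a$,
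$$\Big(\mathbb E_u(Y^b)^2\mathbf 1_{|Y^b|>\ell^{-1/4}}\Big)^{1/2}\le\sup_{w\in\mathcal W}\mathbb E_uwY^b\le D_b:=\frac R{n\sqrt N}\sup_{w\in\mathcal W}\sum_{j\in J_b}|(Aw)_{v_j}|.$$
Put $Z(u)=N^{-1/2}\sum_{j\in J_b}\epsilon_jA_{uv_j}$. Every row of $A$ has mean square at most $C^2$, and $A_{uv}^2\le\beta N$ by (b). Hence $\mathbb E\,\mathbb E_uZ^4=O(\ell^{-2})+o(1)$. By Hölder's inequality, $\mathbb E_uwZ\le\delta^{1/4}(\mathbb E_uZ^4)^{1/4}$ for $w\in\mathcal W$. Lemma 2 now gives $\mathbb ED_b=O(\delta^{1/4}\ell^{-1/2})+o(1)$. So the other points contribute at most $O(\ell^{-1/2})\sum_bD_b$, which has mean $O(\ell^{-1/8})+o(1)$.

Finally, $\prod_b(1-\sigma_b^2/2)=e^{-\|a\|^2/(2N)}+O(1/\ell)$. Sum (6) over $b$, let $\beta\to0$, and then let $\ell\to\infty$. ∎

We can now prove the universality statement. It uses Lindeberg's replacement method, which was applied to spin glasses with independent coefficients in [3]. The entries of $M$ are far from independent, so we truncate and then replace whole rows.

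**Lemma 4.** *For a nonempty set $\Omega\subseteq\{0,1\}^N\times\{0,1\}^N$ and $\gamma\in\mathbb R^N$, let*
$$\Phi(M)=\max_{(x,x')\in\Omega}\big(H_M(x)+H_M(x')+\langle\gamma,x\rangle\big).$$
*For fixed $\varepsilon>0$, and uniformly in $\Omega$, $\gamma$ and $t$,*
$$\Pr\big(\Phi(M)>t+\varepsilon N^{3/2}\big)\le\Pr\big(\Phi(W)>t\big)+o(1).$$
*The same holds with $M$ and $W$ interchanged.*

By uniformity, $\Omega$ and $\gamma$ may be random, provided they are independent of $M$ and $W$. Taking $x'=0$ covers maxima over a single vector.

*Proof.* **Step 1: truncation.** For disjoint $I,J\subseteq[N]$, let $R(I,J,s)$ be the maximum of $\sum_{i\in I,j\in J}y_iM_{ij}x_j$ over $x\in[-1,1]^J$ and over $y\in[-1,1]^I$ with at most $s$ nonzero entries. By (c), $\mathbb EM_{ij}^2\le2$. Apply Lemma 2 to the vectors $w=\sum_iy_ie_{v_i}$ and use the Cauchy–Schwarz inequality. This gives
$$\mathbb ER(I,J,s)\le2C|J|\sqrt s+2\sqrt{2s|I||J|}\le5C\sqrt s\max\{|I|,|J|\}.\tag{7}$$
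The final bound also holds for $W$, because its $I\times J$ block has expected operator norm at most $\sqrt{|I|}+\sqrt{|J|}$. So this step applies to both matrices.

Split $[N]$ into $\ell$ consecutive blocks $J_b$ of size at most $2N/\ell$, and let $J_{<b}$ be the union of the blocks before $J_b$. For $j\in J_b$, put
$$X_j(x)=N^{-1/2}\sum_{i\in J_{<b}}M_{ji}x_i.$$
Let $\hat X_j$ be $X_j$ truncated to $[-\ell^3,\ell^3]$, and put $\hat H(x)=\sqrt N\sum_jx_j\hat X_j(x)$.

The terms of $H_M$ inside $J_b$ sum to twice the average, over $I\subseteq J_b$, of the terms between $I$ and $J_b\setminus I$. By (7), the maximum over $x$ of their absolute total, over all blocks, has mean $O(N^{3/2}/\sqrt\ell)$.

Next, let $s=\lceil N/\ell^3\rceil$ and $R^*=\sum_bR(J_b,J_{<b},s)$. By (7), $\mathbb ER^*=O(N^{3/2}/\sqrt\ell)$. If $R^*\le N^{3/2}$, then for every $x$ fewer than $s$ of the $X_j(x)$ in each block are truncated, and the truncation changes the value by at most $R^*$.

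So, for large $\ell$, the maximum of $|H_M-\hat H|/N^{3/2}$ is arbitrarily small with probability arbitrarily close to one. It remains to prove the lemma for $\hat H$, with $\ell$ fixed.

**Step 2: replacement.** For fixed $\theta>0$, put
$$F=\frac1{\theta N}\log\sum_{(x,x')\in\Omega}\exp\Big(\frac\theta{\sqrt N}\big(\hat H(x)+\hat H(x')+\langle\gamma,x\rangle-t\big)\Big).$$
This differs from the corresponding maximum, divided by $N^{3/2}$, by at most $(\log4)/\theta$. It therefore suffices to show that $\mathbb E\varphi(F)$ changes by $o(1)$ when $M$ is replaced by $W$, for every fixed smooth $\varphi$ with bounded first and second derivatives.

We change the functions $X_j$ one at a time. At step $j$, the $X_i$ with $i<j$ come from $M$, and those with $i>j$ come from $W$. Condition on $v_1,\dots,v_{j-1}$ and on the $X_i$ with $i>j$. Let $F_0$ be the value of $F$ without the terms containing $\hat X_j$. Let $\langle\cdot\rangle_0$ be the average over $\Omega$ with the corresponding exponential weights. Both are now fixed, and
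$$F=F_0+\frac{\log\Xi}{\theta N},\qquad\Xi=\Big\langle\exp\big(\theta x_j\hat X_j(x)+\theta x'_j\hat X_j(x')\big)\Big\rangle_0 .$$
Since $|\log\Xi|\le2\theta\ell^3$, we have
$$\varphi(F)=\varphi(F_0)+\frac{\varphi'(F_0)\log\Xi}{\theta N}+O(N^{-2}).$$
So it suffices to show that the conditional means of $\log\Xi$ for the two versions of $X_j$ differ by $o(1)$ in $L^1$, uniformly in $j$. By polynomial approximation, we may replace $\log\Xi$ by a fixed power $\Xi^m$.

This power is an average, with weights that do not depend on $X_j$, of expressions
$$\Psi\big(X_j(x^1),\dots,X_j(x^{2m})\big),$$
where $\Psi$ belongs to a fixed finite list of bounded continuous functions. The conditional law of $v_j$ is within $N/n$ of the uniform law in total variation. For uniform $v_j$, the characteristic function of the argument of $\Psi$ at $\xi\in\mathbb R^{2m}$ is $\mathbb E_ue^{\mathrm iY_a}$, where $a$ is $\sum_i\xi_ix^i$ restricted to $J_{<b}$. For the Gaussian version it is $e^{-\|a\|^2/(2N)}$.

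By Lemma 3, whp these two functions are close on any fixed bounded set of $\xi$, simultaneously for all $j$ and all $x^1,\dots,x^{2m}$. The Gaussian laws have bounded covariances, so they lie in a compact family. Lévy's continuity theorem therefore shows that the means of $\Psi$ are uniformly close whp. As $\Psi$ is bounded, the claim follows. ∎

Next we study sparse solutions. Their overlap structure in Gaussian matrices was investigated in [7]. We need only first and second moments, combined with concentration as in [6].

Let $q$ be as in Lemma 1, and let $B$ be an integer constant that is sufficiently large in terms of $q$. Put
$$L=\log B,\quad k=\lfloor N/B\rfloor,\quad\Lambda=k\sqrt{kL},\quad S=qkL/10,\quad\sigma=\sqrt{qk}.$$

**Lemma 5.** *Whp the matrix $M$ has the following two properties.*

1. *There is a nonempty set $\mathcal G$ of vectors $x\in\{0,1\}^N$ with $|x|=k$ and $H_M(x)\ge(1-q)\Lambda$, in which at most a fraction $e^{-S}$ of the ordered pairs have $\langle x,x'\rangle>qk$.*
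2. *With probability at least $1-e^{-2S}$, a standard Gaussian vector $g$ satisfies $H_M(x)+\sigma\langle g,x\rangle\le(1+6q)\Lambda$ for all $x\in\{0,1\}^N$ with $|x|\le(1+q)k$.*

*Proof.* We begin with property 2. There are at most $e^{(1+2q)kL}$ vectors with $|x|\le(1+q)k$. For each of them, $H_W(x)+\sigma\langle g,x\rangle$ is a centred Gaussian of variance at most $(1+q)(1+3q)k^2/2$. A union bound shows that their maximum is whp at most $(1+4q)\Lambda$.

By Lemma 4, the maximum for $M$ is whp at most $(1+5q)\Lambda$. Hence, whp over $M$, its median over $g$ obeys the same bound. It is a $k\sqrt{2q}$-Lipschitz function of $g$, so it exceeds its median by $q\Lambda$ with probability at most $e^{-qkL/4}\le e^{-2S}$.

For property 1, fix $k$ disjoint groups of $B$ coordinates. Call $x\in\{0,1\}^N$ a *transversal* if it has exactly one entry $1$ in each group and none elsewhere. Call a pair of transversals *close* if $\langle x,x'\rangle>qk$. Put $h=\sqrt{1-q}$ and
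$$\psi(s)=s-\frac{2h^2s^2}{1+s^2}=\frac{s(1-s)^2+2qs^2}{1+s^2}.$$
Then $\psi\ge0$ on $[0,1]$. Treating $s\le1/2$ and $s\ge1/2$ separately gives $\psi\ge q/5$ on $[q,1]$.

If two transversals have $\langle x,x'\rangle=j=sk$, then $H_W(x)+H_W(x')$ has variance at most $k^2(1+s^2)$. For $0\le\delta\le h$, the expected number of such pairs with $H_W(x)+H_W(x')\ge2(h-\delta)\Lambda$ is therefore at most
$$\binom kjB^{2k-j}\exp\Big(-\frac{2(h-\delta)^2kL}{1+s^2}\Big)\le\binom kje^{(2q-\psi(s)+4\delta)kL}.\tag{8}$$

To transfer counts through Lemma 4, we use two random sets. The set $\Omega_1$ contains each transversal independently with probability $\rho_1=e^{k-qkL}$. The set $\Omega_2$ contains each close pair independently with probability $\rho_2=e^S\rho_1^2$.

Let $Z$ count the transversals with $H_W(x)\ge h\Lambda$. Then $\mathbb EZ=e^{qkL-o(k)}$, and (8) with $\delta=0$ gives $\mathbb EZ^2\le2^ke^{2qkL}$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-k}$. Given this event, $\Omega_1$ whp contains one of the counted transversals. So, whp over $\Omega_1$,
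$$\Pr_W\Big(\max_{x\in\Omega_1}H_W(x)\ge h\Lambda\Big)\ge e^{-k}/2.$$
This maximum is $(k/\sqrt2)$-Lipschitz in the independent entries of $W$. By Gaussian concentration, it whp exceeds $h\Lambda-2k^{3/2}=(h-2/\sqrt L)\Lambda$.

Now use (8) with $\delta=4/\sqrt L$. The expected number of pairs in $\Omega_2$ with $H_W(x)+H_W(x')\ge2(h-4/\sqrt L)\Lambda$ is at most
$$2^k\exp\big(2k+16k\sqrt L-qkL/10\big)=o(1).$$

Let $\mathcal G$ be the set of transversals with $H_M(x)\ge(h-3/\sqrt L)\Lambda$. For large $B$, this level is at least $(1-q)\Lambda$. By Lemma 4, whp $\mathcal G$ meets $\Omega_1$ and $\mathcal G\times\mathcal G$ misses $\Omega_2$.

A fixed set of fewer than $1/\rho_1$ transversals misses $\Omega_1$ with probability at least $1/4$. A fixed set of more than $1/\rho_2$ close pairs meets $\Omega_2$ with probability at least $1/2$. Both random sets are independent of $M$. Hence whp $|\mathcal G|\ge1/\rho_1$ and $\mathcal G$ has at most $1/\rho_2$ close pairs. Their fraction is then at most $\rho_1^2/\rho_2=e^{-S}$. ∎

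We will use the affine function
$$\tau_k(x)=\Big(k-\frac12\Big)|x|-\frac{k^2}2=\binom{|x|}2-\frac{(|x|-k)^2}2.\tag{9}$$

*Proof of Proposition 1.* By (2) and Grothendieck's factorization theorem [20], there are probability vectors $\pi,\pi'$ such that
$$|s^TAt|\le48Cn^{3/2}\Big(\sum_u\pi_us_u^2\Big)^{1/2}\Big(\sum_u\pi'_ut_u^2\Big)^{1/2}\qquad(s,t\in\mathbb R^n).$$
At least $n/2$ indices have $\pi_u,\pi'_u\le4/n$. The principal submatrix on these indices satisfies (3) with $300C$, and (b) and (c) with $4\beta$.

Choose $\beta_1$ so small that, for the parameters $300C$ and $\beta_1$, the event in Lemma 5 has positive probability and $S\ge\max\{S_0,1\}$. Take $\beta\le\beta_1/4$, sample with the parameter $\beta_1$, and fix an outcome in that event. Then $N$, $k$ and $S$ are $\Theta(n)$, and $\Lambda=\Theta(n^{3/2})$, with constants independent of $\beta$. Choose $c$ such that $cn^{3/2}\le q\Lambda$.

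In $K$, set all variables outside the sample to zero. Let $K'$ be the image of this section under
$$(x,z)\mapsto\Big(\frac x{\sqrt k},\ \frac{\mu\tau_k(x)-z-(1-q)\Lambda}{\sigma\sqrt k}\Big).$$
For $x\in\{0,1\}^N$ we have $\mu\tau_k(x)-f(x)=H_M(x)-\mu(|x|-k)^2/2$. So the points $(x,f(x))$ with $x\in\mathcal G$ map to a set $\mathcal P\subseteq K'$ as in condition 1 of Lemma 1.

Since $K$ is a $q\Lambda$-relaxation,
$$\sigma\sqrt k\sup_{(x,z)\in K'}(z+\langle g,x\rangle)\le\max_{x\in\{0,1\}^N}\Big(H_M(x)+\sigma\langle g,x\rangle-\frac\mu2(|x|-k)^2\Big)-(1-2q)\Lambda.$$
Except with probability $e^{-N/2}\le e^{-2S}$, we have $\|g\|\le2\sqrt N$, and then $H_M(x)+\sigma\langle g,x\rangle=O(n^{3/2})$ for all $x$. For $|x|>(1+q)k$, the subtracted square term is $\Omega(n^{3/2}/\beta)$ by (d). So these $x$ give negative values if $\beta$ is small.

The remaining $x$ are covered by property 2 of Lemma 5. With probability at least $1-e^{-S}$, the supremum over $K'$ is therefore at most
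$$\frac{8q\Lambda}{\sigma\sqrt k}=8\sqrt{10S}\le26\sqrt S.$$
Lemma 1 gives $\operatorname{sxc}(K)\ge\operatorname{sxc}(K')\ge e^{c_0S}$. This is at least $2^{cn}$ after decreasing $c$. ∎

## 3. Random graphs: Proof of Theorem 2

Let $G_0$ be $G$ if $p\le1/2$, and the complement of $G$ otherwise. Its edge probability is $D/n$, where $D=n\min\{p,1-p\}$. If $f_0$ is the function of $G_0$, then on $\{0,1\}^n$ we have $f=f_0$ or $f=\binom{|x|}2-f_0$.

Suppose first that $D\le1-\varepsilon$. Then whp all components of $G_0$ have $O(\log n)$ vertices. Form a layered network whose nodes record how many components have been processed and how many ones have been used. Its arcs are the $0/1$ assignments to the next component. Paths through the network correspond to vectors $x\in\{0,1\}^n$, and both $x$ and $f(x)$ are linear in the incidence vector of the path. So $X(f)$ is a projection of a flow polytope with $n^{O(1)}$ arcs. This proves part 1.

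If $np(1-p)\ge1$, then Bernstein's inequality and a union bound show that $G(n,p)$ whp satisfies (1) with $C=2$. Theorem 1 therefore proves part 2 for $D\ge2d_0$. From now on, assume $1+\varepsilon\le D\le2d_0$. We simulate a random graph of large degree inside $G_0$.

**Lemma 6.** *Fix $D'>0$, and let $T$ be a sufficiently large even constant. For some $m=\Theta(n)$, one can couple $G_0$ with $G'=G(m,D'/m)$ so that whp $G_0$ has an induced subgraph consisting of*

- *disjoint paths $P_1,\dots,P_m$ with $T$ vertices each, and*
- *for each edge $ab$ of $G'$ with $a<b$, a vertex $w_{ab}$ of degree two, joined to a vertex in an odd position of $P_a$ and to a vertex in an even position of $P_b$.*

*Proof.* Split $V$ into a set $V_1$ of size $\lceil(1+\varepsilon/2)n/D\rceil$ and its complement $V_2$. Both have linear size. A random graph with fixed average degree greater than one whp has an induced path of linear length [23]. Apply this to $G_0[V_1]$. Deleting every $(T+1)$st vertex of the path yields $P_1,\dots,P_m$. These paths cover at least $\gamma n$ vertices, where $\gamma>0$ does not depend on $T$.

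Whp $G_0[V_2]$ has linearly many isolated vertices. Expose their edges to $V_1$. Independently, each of them can serve as $w_{ab}$ for some pair $a<b$, with probability bounded below independently of $T$. The pair is uniformly distributed.

So whp at least $\gamma'n$ distinct pairs occur, where $\gamma'>0$ does not depend on $T$. Given their number, these pairs form a uniformly random set. For large $T$ we have $\gamma'n\ge D'm$, while $G(m,D'/m)$ whp has at most $D'm$ edges. Thus $G'$ can be chosen among these pairs. ∎

Choose $D'$ so large that whp Theorem 1 applies to $G'$ and its normalized adjacency matrix satisfies (a)–(c). Let $f'$ be the function of $G'$. We pass to the face of $X(f)$ on which all variables outside the subgraph in Lemma 6 vanish.

**Case 1: $G_0=G$.** Impose $z=0$, and then $x_u+x_v=1$ for every edge $uv$ of the paths. This defines a face. At a vertex of this face, the even positions of $P_a$ have a common value $s_a$, and the odd positions have value $1-s_a$. The only other constraints are $x_{w_{ab}}\le s_a(1-s_b)$.

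Map the face to the points $\big(s,\sum_{ab}(s_a-x_{w_{ab}})\big)$. The last coordinate of a vertex is at least $f'(s)$, and equality is attained for every $s\in\{0,1\}^m$. So the image is a $0$-relaxation of $X(f')$, and Theorem 1 applies.

**Case 2: $G_0$ is the complement of $G$.** For an integer $0\le j\le n$, consider
$$\frac12(|x|-j)^2+\frac12\sum_{uv}(x_u-x_v)^2+\sum_wx_w(2-x_{w'}-x_{w''}).$$
Here $uv$ runs over the edges of the paths, $w$ runs over the vertices $w_{ab}$, and $w',w''$ are the two neighbours of $w$.

On $0/1$ vectors, this function is nonnegative and differs from $f$ by an affine function. Its zeros therefore span a face $F_j$, possibly empty. They are the vectors with $|x|=j$ that have a constant value $s_a$ on each $P_a$ and satisfy $x_{w_{ab}}\le s_as_b$. In particular, $0\le j/T-|s|\le D'm/T$.

Put $p'=D'/m$ and $\kappa=1/(\beta\sqrt m)+p'/\sigma_{p'}=O(m^{-1/2})$. Conditions (a)–(c) are invariant under $A\mapsto-A$, so Proposition 1 applies to
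$$f^*(s)=\kappa\sum_{a<b}s_as_b-f'(s)/\sigma_{p'}.$$
Map $F_j$ to the points $\big(s,\ \kappa\tau_{j/T}(s)-\sum_wx_w/\sigma_{p'}\big)$. By (9), the last coordinate of every vertex is at least $f^*(s)-O(m^{3/2}/T^2)$. For every $s\in\{0,1\}^m$, the choice $x_{w_{ab}}=s_as_b$ gives a vertex of some $F_j$ whose last coordinate is at most $f^*(s)$.

Take the convex hull of these images and add the upward vertical ray. For large $T$, the result is a $cm^{3/2}$-relaxation of $X(f^*)$. By the standard disjunctive construction, it has a formulation of size at most $(n+1)(\operatorname{sxc}(X(f))+1)+1$. Proposition 1 completes the proof. ∎

## 4. Random coefficients: Proof of Theorem 3

Multiplying $f$ by a nonzero constant does not change $\operatorname{sxc}(X(f))$. So we may assume that the distribution $P$ has variance one and mean $\mu\ge0$. For $A_{ij}=\mu-a_{ij}$, standard tail bounds and union bounds show that whp (a) holds with a constant $C$, and (b) and (c) hold for any fixed $\beta$. If $\mu>0$, Proposition 1 applies.

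Now let $\mu=0$. We find a submatrix with a small positive mean. Choose a bounded function $\phi$ with $\mathbb E\phi(a)=0$ and $\mathbb E\,a\phi(a)=1$. For a constant $\kappa$ and a large integer $m$, let $Q$ have density $1+\kappa\phi/\sqrt m$ with respect to $P$. It has mean $\kappa/\sqrt m$, variance $1+o(1)$, and a sub-Gaussian constant bounded independently of $\kappa$ once $m$ is large.

Hence $C$ and $\beta$ can be chosen before $\kappa$, and we put $\kappa=2/\beta$. Let $(b_{ij})$ be a symmetric matrix of order $m$ with independent off-diagonal entries from $Q$. Whp all its principal submatrices of order at least $m/2$ satisfy the hypotheses of Proposition 1. It remains to find one of these submatrices in $(a_{ij})$, with $m=\Theta(n)$.

Take $m$ disjoint groups of $R$ indices, where $R$ is a large constant. At step $i$ we try to select an index from group $i$. Let $J$ be the set of earlier successful steps. The coefficients between group $i$ and the indices already selected form $R$ independent rows with law $P^J$.

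Compare this array with the array in which one uniformly chosen row is replaced by $(b_{ij})_{j\in J}$. The density of the second law with respect to the first has variance at most $\exp(\kappa^2\|\phi\|_\infty^2)/R$. For large $R$, the two arrays can therefore be coupled to agree with probability at least $3/4$, given the past. If they agree, select the index of the replaced row.

Whp at least $m/2$ steps succeed. The selected indices then carry a principal submatrix of $(b_{ij})$, and setting all other variables to zero completes the proof. ∎

## 5. Conclusion

Small exact formulations for a single quadratic function exist only for exceptional graphs. A graph of large degree whose edges are spread as evenly as possible needs exponential size, whatever additional variables and inequalities are used. The constant in our exponent is very small.

**Problem 1.** Does every linear formulation of $X(f)$ for $G(n,1/2)$ whp have size $2^{(1-o(1))n}$?

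Proposition 1 uses the mean $\mu$ to control $|x|$, and Section 4 removes this assumption only for random coefficients. A deterministic version would cover functions given by Hadamard matrices, as in [1], for which the McCormick relaxation is weakest in order of magnitude.

**Problem 2.** Does Proposition 1 remain true for $\mu=0$?

Random split graphs violate (1), so our results do not apply to them. They are a natural next case after the complete split graphs of [11].

**Problem 3.** What is $\operatorname{sxc}(X(f))$ when a clique and an independent set, each of size $n/2$, are joined by independent random edges?

## Appendix A. Proof of Lemma 1

As in [19], we evaluate a smoothed and truncated slack function at a string where it is negative. The main rank bound there requires exact bounded independence. We replace this by an overlap computation from the low-degree likelihood method [13].

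For a matrix-valued function $U(y)=\sum_I\hat U(I)y^I$ on $\{\pm1\}^m$, put
$$T_\rho U=\sum_I\rho^{|I|}\hat U(I)y^I,\qquad\|U\|_s=(\mathbb E_y\|U(y)\|^s)^{1/s}.$$
Bonami's inequality [17] gives $\|U\|_4\le3^{j/2}\|U\|_2$ if $U$ has degree at most $j$. It passes from scalars to matrices by the triangle inequality in $L^2$.

Approximation results of the following kind appear in [12, 19]. We give a short proof of the version we need.

**Lemma 7.** *Let $U$ map $\{\pm1\}^m$ to positive semidefinite matrices of order $r$ and trace at most $b$. Let $0<q<1$, $D=\lceil qm\rceil$ and $\rho=q^{1/4}/100$. Then there is a polynomial $\Sigma$ of degree at most $2D$, with positive semidefinite values, such that $\|T_\rho U-\Sigma\|_2\le\sqrt r\,b\,16^{-D}$.*

*Proof.* Put $\lambda=1/(2\rho)$. We claim that for every positive semidefinite valued $U$ there is a positive semidefinite block matrix $(G_{IJ})_{I,J\subseteq[m]}$ with
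$$T_\rho U(y)=\sum_{I,J}y^Iy^JG_{IJ},\qquad\sum_{I,J}\lambda^{2|I|+2|J|}\|G_{IJ}\|^2\le\|U\|_2^2.\tag{10}$$

For $m=1$, write $U=U_0+yU_1$ and $(U_0+\rho yU_1)^{1/2}=P+yQ$. Then $P\succeq0$, $P^2+Q^2=U_0$ and $PQ+QP=\rho U_1$. Take the blocks $P^2,PQ,QP,Q^2$. We have $\|P^2\|\le\|U_0\|$. Since $\operatorname{tr}(PQPQ)\ge0$, we also have $2\|PQ\|^2\le\rho^2\|U_1\|^2$.

From $\pm U_1\preceq U_0$ and operator monotonicity of the square root, we get $P\pm Q\preceq\frac{1+\rho}{1-\rho}(P\mp Q)$. This means $\pm Q\preceq\rho P$. In an eigenbasis of $Q$, it follows that
$$Q_{ii}^2\le\rho|Q_{ii}|P_{ii}=\rho^2|(U_1)_{ii}|/2.$$
So $\|Q^2\|\le\rho^2\|U_1\|/2$. The weighted sum in (10) is therefore at most $\|U_0\|^2+(\frac14+\frac1{64})\|U_1\|^2\le\|U\|_2^2$.

For $m>1$, apply this construction in the last variable, for each value $y'$ of the other variables. Put
$$\tilde U(y')=\begin{pmatrix}P^2&\lambda PQ\\\lambda QP&\lambda^2Q^2\end{pmatrix},\qquad R(y_m)=\begin{pmatrix}\mathrm{Id}\\y_m\mathrm{Id}/\lambda\end{pmatrix}.$$
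Then $\tilde U\succeq0$, $\|\tilde U\|_2\le\|U\|_2$ and $T_\rho U=R^T(T_\rho\tilde U)R$. The induction hypothesis for $\tilde U$ proves (10).

Now factor $G_{IJ}=\Psi_I^T\Psi_J$ and put $\Psi(y)=\sum_Iy^I\Psi_I$. Then $\Psi^T\Psi=T_\rho U$, so $\|\Psi(y)\|^2\le b$. For $j>D$, (10) and the Cauchy–Schwarz inequality give
$$\sum_{|I|=j}\|\Psi_I\|^2=\sum_{|I|=j}\operatorname{tr}G_{II}\le\sqrt{r\binom mj}\,(2\rho)^{2j}b\le\sqrt r\,b\,\big(4\rho^2\sqrt{e/q}\big)^j\le\sqrt r\,b\,32^{-2j}.$$
By Bonami's inequality, the part $\Psi_>$ of degree above $D$ has $\|\Psi_>\|_4\le(\sqrt r\,b)^{1/2}16^{-D}/15$. Take $\Sigma=(\Psi-\Psi_>)^T(\Psi-\Psi_>)$. Then
$$\|T_\rho U-\Sigma\|_2\le2\sqrt b\,\|\Psi_>\|_2+\|\Psi_>\|_4^2\le\sqrt r\,b\,16^{-D}.\qquad∎$$

*Proof of Lemma 1.* Put
$$t=26\sqrt S,\quad m=\lceil q^{-3/4}S\rceil,\quad D=\lceil qm\rceil,\quad\rho=q^{1/4}/100,\quad b=t+2\sqrt m.$$
Choose the constant $q$ so small that, for all large $S$,
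$$\rho\sqrt m\ge4t,\qquad\sum_{j\le4D}\binom mj\le e^{S/2}.\tag{11}$$
This is possible because $\rho\sqrt m\ge q^{-1/8}\sqrt S/100$, and the logarithm of the sum is $O(q^{1/4}\log(1/q)S)$. Every point $(x,z)\in\mathcal P$ has $z\le t$, since the event in condition 2 meets the half-space $\langle g,x\rangle\ge0$.

We may assume that $r=\operatorname{sxc}(K)+1$ is finite. The factorization theorem [9], [19, Theorem 2.4] assigns positive semidefinite matrices $V_P$ and $U_\phi$ of order $r$ to the points $P\in\mathcal P$ and to the affine functions $\phi$ that are nonnegative on $K$, such that $\phi(P)=\langle U_\phi,V_P\rangle$. After restricting to the range of the average of the $V_P$ and changing basis, we may assume that this average is the identity.

Let $\Gamma$ be a standard Gaussian $m\times N$ matrix, and put
$$\phi_y(x,z)=t-z-\langle y,\Gamma x\rangle/\sqrt m.$$
Call $y\in\{\pm1\}^m$ *bad* if $\phi_y$ is negative somewhere on $K$. Since $\Gamma^Ty/\sqrt m$ is standard Gaussian, each $y$ is bad with probability at most $e^{-S}$. Put $U(y)=0$ for bad $y$, and $U(y)=U_{\phi_y}$ otherwise.

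Let $P=(x,z)$ be uniform in $\mathcal P$, let $y^*=\operatorname{sign}(\Gamma x)$, and put $\nu_I=\mathbb E_P(y^*)^I$. The signs of the Gaussian projections of two unit vectors have correlation $\frac2\pi\arcsin\langle x,x'\rangle$, which is at most $|\langle x,x'\rangle|$ in absolute value. By condition 1 and (11),
$$\mathbb E_\Gamma\sum_{|I|\le4D}\nu_I^2\le(1+q)^m+e^{-S}e^{S/2}\le e^D+1.$$
For large $S$, Markov's inequality and the law of large numbers allow us to fix $\Gamma$ with the following properties:

- The fraction of bad $y$ is at most $Se^{-S}$.
- We have $\sum_{|I|\le4D}\nu_I^2\le4^D$.
- We have $\|\Gamma\,\mathbb E_Px\|\le2\sqrt m$.
- At least half of the points of $\mathcal P$ satisfy $\|\Gamma x\|\le2\sqrt m$ and $\langle y^*,\Gamma x\rangle\ge m/2$.

If $y$ is not bad, then $\operatorname{tr}U(y)=\mathbb E_P\phi_y(P)\le b$. So Lemma 7 provides a polynomial $\Sigma$. Let $U'$ be the part of $T_\rho U$ of degree at most $2D$, and put $F=U'-\Sigma$. Orthogonal projection gives $\|F\|_2\le\sqrt r\,b\,16^{-D}$. The function $\|F(y)\|^2$ has degree at most $4D$. Hence the Cauchy–Schwarz and Bonami inequalities give
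$$\mathbb E_P\|F(y^*)\|^2\le2^D\|F\|_4^2\le18^D\|F\|_2^2\le(18/256)^Drb^2.$$

We also have $\mathbb E_P\operatorname{tr}V_P\le r$. By Markov's inequality, some $P$ in the half specified above satisfies
$$\|F(y^*)\|\le2^{-D}\sqrt r\,b,\qquad\operatorname{tr}V_P\le Sr.$$
Fix this point. The function $\langle U(y),V_P\rangle$ agrees with the affine function $y\mapsto\phi_y(P)$ except at bad $y$, where they differ by at most $b$. Their Fourier coefficients therefore differ by at most $bSe^{-S}$. By (11), for large $S$,
$$\langle U'(y^*),V_P\rangle\le\phi_{\rho y^*}(P)+bSe^{-S/2}\le t-\rho\sqrt m/2+bSe^{-S/2}\le-1.$$
On the other hand, $\langle\Sigma(y^*),V_P\rangle\ge0$. It follows that
$$1\le\|F(y^*)\|\,\|V_P\|\le2^{-D}bS\,r^{3/2}.$$
Since $D\ge q^{1/4}S$ and $b=O(\sqrt S)$, we obtain $\operatorname{sxc}(K)\ge e^{c_0S}$ for suitable constants $c_0$ and $S_0$. ∎
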